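\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ss}{\mathbb{S}^{d-1}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Oct}{\tilde{O}}
\DeclareMathOperator{\arccosh}{arccosh}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{assumption}{Assumption}

\title{The Activation Function Decides Whether\\ Neural Contextual Bandits Must Explore}
\author{Claude}
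\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study neural contextual bandits in the neural tangent regime, with arbitrary activation and depth, and with adversarial contexts that are slightly perturbed. (i) We relate the spectrum of the neural tangent kernel to the activation. In particular, its eigenvalues decay as $\exp(-\Theta(\ell^{2/3}))$ for tanh, sigmoid, softplus and SiLU at every depth. (ii) We give a necessary and sufficient condition for the greedy algorithm, which never explores, to have sublinear regret. When the condition fails, every algorithm with sublinear regret must explore forever. The condition separates activations that look alike. At every depth, the worst-case regret of the greedy algorithm is linear for all powers of ReLU and for tanh, sigmoid, softplus and SiLU. It is polynomially sublinear for GELU and erf. For the sine it is $T^{1/2+o(1)}$, which is nearly optimal among all algorithms.
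\end{abstract}

\section{Introduction}

In a stochastic contextual bandit, an agent repeatedly sees one context vector for each of $K$ actions, picks an action, and observes a noisy reward for that action only. The mean reward has been modeled as a linear function, as an element of a reproducing kernel Hilbert space (RKHS)~\citep{valko}, and by a wide neural net~\citep{zhou}. In all three settings, the standard algorithms \emph{explore}: they deliberately play actions that their own model predicts to be inferior.

The greedy algorithm fits the model and plays the action with the highest prediction. It is simpler, and it is often competitive in experiments~\citep{bakeoff}. For linear rewards this has an explanation, since a small random perturbation of the contexts can supply all the exploration that is needed~\citep{kannan}. We ask when the same is true for neural nets. The answer depends on the activation function, and we determine it for every activation in the neural tangent regime.

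\subsection{Existing Results on Neural Contextual Bandits}

Neural bandits are analyzed through the neural tangent (NT) kernel $k$~\citep{jacot} and its information gain $\Gamma_k(T)$. For ReLU nets, \citet{zhou} obtained regret $\Oct(\Gamma_k(T)\sqrt T)$ and \citet{kassraie} obtained $\Oct(\sqrt{T\Gamma_k(T)})$, where $\Oct$ hides logarithmic factors.

Our starting point is the work of \citet{salgia}, which has two themes. The first is that smoother activations lower the regret. For $\sigma_s(u)=\max(0,u)^s$ their bound is $\Oct(T^{(2d+2s-3)/(2d+4s-4)})$, based on the spectral estimates of \citet{vakili}. The second is that provably good algorithms explore too much, and their algorithm NeuralGCB is designed to explore less. They do not connect smoothness to the need for exploration, and their analysis does not cover infinitely smooth activations.

For such activations, even the RKHS is not well understood. For deep nets, the eigenvalues are known to decay faster than any polynomial~\citep{biettibach,holzmuller}. For one hidden layer of tanh units, \citet{murray} give an upper bound of the form $\exp(-c\sqrt\ell)$ on the eigenvalue of degree $\ell$.

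\subsection{Contribution}

Our main result, Theorem~\ref{thm:main}, is an exact criterion. Write the normalized NT kernel as $k(x,x')=\sum_nb_n(x^\top x')^n$, and define
\begin{equation}\label{eq:criterion}
\phi(n)=-\log\sum_{m\ge n}\frac{b_m}{m+1}\in[0,\infty],
\qquad
\cI(k)=\sum_{n\ge1}\sqrt{\frac{\phi(n)}{n^3}} .
\end{equation}
\emph{The greedy algorithm has sublinear regret for all rewards in the RKHS and all smoothed adversarial contexts if and only if $\cI(k)=\infty$.} The same condition decides whether any algorithm can have bounded regret on all such instances with a reward gap. With one hidden layer, $e^{-\phi(n)}$ is proportional to the squared Gaussian $L^2$ distance from the activation to the polynomials of degree less than $n$.

Theorem~\ref{thm:rates} determines when the greedy algorithm saves a power of $T$, and when it is optimal up to a factor $T^{o(1)}$. Theorems~\ref{thm:spectrum} and~\ref{thm:uc} supply the spectrum of the kernel and evaluate the criterion for standard activations. Table~\ref{tab} collects the outcome.

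\begin{table}[h]
\centering
\begin{tabular}{llll}
\toprule
Activation & Eigenvalue decay & Bound on $\Gamma_k(T)$ & Greedy regret\\
\midrule
$\sigma_s$, $s\ge1$ & polynomial & $T^{\frac{d-1}{d+2s-2}+o(1)}$ & $\Theta(T)$\\
tanh, sigmoid, softplus, SiLU & $\exp(-\Theta(\ell^{2/3}))$ & $(\log T)^{(3d-1)/2}$ & $\Theta(T)$\\
GELU, erf & exponential & $(\log T)^d$ & exponent $1-\Theta(\frac1{\log M})$\\
sine & superexponential & $(\log T)^d$ & $T^{1/2+o(1)}$\\
\bottomrule
\end{tabular}
\caption{Results at any fixed depth. The regret is the worst case over contexts with densities at most $M$, for large $M$. The spectral entries in the first row were known.}
\label{tab}
\end{table}

In the last three rows the activations are all real analytic, the information gain is polylogarithmic, and optimistic algorithms have regret $\Oct(\sqrt T)$. So the existing theory does not distinguish these rows. They differ in whether, and how stably, a function in the RKHS is determined by its values on a small set. The sine is the activation of implicit neural representations~\citep{sitzmann}, one of the applications that motivated \citet{salgia}.

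\subsection{Other Related Work}

Greedy algorithms with diverse contexts have been studied for linear and generalized linear rewards~\citep{kannan,bastani,raghavan}. The closest work is that of \citet{slivkins}. They characterize the success of the greedy algorithm on finite reward classes by an identifiability property, with a partial extension to infinite classes on finitely many actions. Our negative result builds a \emph{decoy} in their sense. From their examples they suggest that success may require a parametric model, whereas our positive results cover infinite dimensional ones. Our context model is the smoothed adversary of \citet{haghtalab}.

In Bayesian optimization, it is known that analytic kernels can predict exactly at points far from the data~\citep{vazquez,yarotsky}. For the stability of analytic extrapolation, see \citet{demanet}. \citet{liang} linked compositional kernels to branching processes. Eigenvalues of dot-product kernels were related to power series coefficients by \citet{azevedo} and \citet{scetbon}, and the Hermite coefficients of analytic functions were studied by \citet{hille}. The harmonic analysis that we use is classical~\citep{ingham,levinson,koosis}.

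\section{Preliminaries and Problem Formulation}

At step $t$ the agent sees contexts $x_{t,1},\dots,x_{t,K}$ and chooses $a_t$. It observes $y_t=h(x_t)+\xi_t$, where $x_t=x_{t,a_t}$. Its regret is
\[
R(T)=\sum_{t=1}^T\Big(\max_ah(x_{t,a})-h(x_t)\Big).
\]
Let $\cF_t$ be the history at the end of step $t$, and let $\omega$ be the uniform probability measure on $\Ss$. We fix $d\ge2$, $K\ge2$ and $S,\nu>0$.

\begin{assumption}\label{ass:model}
(i) The contexts lie in $\Ss$. (ii) The function $h$ lies in the RKHS $\cH$ of the NT kernel, with $\|h\|_\cH\le S$. (iii) Given $\cF_{t-1}$, the current contexts and $a_t$, the noise $\xi_t$ is centered and $\nu$-sub-Gaussian. (iv) Given $\cF_{t-1}$, each $x_{t,a}$ has density at most $M$ with respect to $\omega$.
\end{assumption}

We call such an instance \emph{$M$-smoothed}. For example, an adaptive adversary may choose $K$ points, after which each point is moved to a uniform position in the cap of radius $\delta$ around it. This gives $M\asymp\delta^{-(d-1)}$. Contexts of different actions may be dependent. An instance \emph{has a gap} if, for some $\Delta>0$, every action at every step is either optimal or worse than optimal by at least $\Delta$.

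\subsection{The Neural Net Model and Its NT Kernel}

We use the architecture of \citet{salgia} with a general activation $\sigma$. It has $L\ge1$ hidden layers of width $m$, standard Gaussian weights and no biases. The output of each hidden layer is scaled by $\sqrt{c_\sigma/m}$, where $c_\sigma=1/\E[\sigma(X)^2]$ and $X\sim\cN(0,1)$.

\begin{assumption}\label{ass:act}
The activation is nonconstant and locally absolutely continuous, and $\E[\sigma(X)^2+\sigma'(X)^2]<\infty$.
\end{assumption}

Both assumptions are in force throughout. Let $\hat\sigma_n$ be the coefficients of $\sigma$ in the orthonormal Hermite basis $\mathrm{He}_n/\sqrt{n!}$. The dual activation~\citep{daniely} is $\bar\sigma(\rho)=c_\sigma\sum_n\hat\sigma_n^2\rho^n$. Put $\Sigma^{(0)}(\rho)=\rho$ and $\Sigma^{(l)}=\bar\sigma\circ\Sigma^{(l-1)}$. As a function of $\rho=x^\top x'$, the NT kernel is
\begin{equation}\label{eq:ntk}
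\Theta^{(L)}(\rho)=\sum_{l=0}^L\Sigma^{(l)}(\rho)\prod_{j=l}^{L-1}\bar\sigma'\big(\Sigma^{(j)}(\rho)\big).
\end{equation}
We normalize it by setting $k(x,x')=\kappa(x^\top x')$, where
\begin{equation}\label{eq:series}
\kappa(\rho)=\frac{\Theta^{(L)}(\rho)}{\Theta^{(L)}(1)}=\sum_{n\ge0}b_n\rho^n,
\qquad b_n\ge0,\quad\sum_nb_n=1,\quad b_0<1.
\end{equation}
The radius of convergence of this series is denoted by $\rho_*\in[1,\infty]$.

\subsection{Eigenvalues and Information Gain}

Let $Y_{\ell,1},\dots,Y_{\ell,N_\ell}$ be orthonormal spherical harmonics of degree $\ell$, so that $\sum_jY_{\ell,j}(x)^2=N_\ell\asymp(\ell+1)^{d-2}$. Then $k(x,x')=\sum_\ell\mu_\ell\sum_jY_{\ell,j}(x)Y_{\ell,j}(x')$, with $\mu_\ell\ge0$ and $\sum_\ell N_\ell\mu_\ell=1$. Hadamard's inequality in this basis and the concavity of the logarithm bound the information gain:
\begin{equation}\label{eq:gain}
\Gamma_k(t):=\sup_{x_1,\dots,x_t}\log\det\big(I+[k(x_i,x_j)]_{i,j\le t}\big)\le\sum_\ell N_\ell\log(1+t\mu_\ell).
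\end{equation}
By dominated convergence, $\Gamma_k(t)=o(t)$.

\section{Spectrum and Unique Continuation}

We first describe how the activation determines the eigenvalues. The eigenvalues of one parity may vanish, so two-sided bounds are stated for $\mu_\ell+\mu_{\ell+1}$.

\begin{theorem}\label{thm:spectrum}
The following hold at every depth $L$.
\begin{enumerate}
\item[(a)] Let $\alpha=\sup\{r\ge0:\sum_nn^{1+r}\hat\sigma_n^2<\infty\}$. Then $\limsup_\ell\log\mu_\ell/\log\ell=-(d-1+2\alpha)$.
\item[(b)] For tanh, sigmoid, softplus and SiLU, $\phi(n)=\Theta(\sqrt n)$ and $\mu_\ell+\mu_{\ell+1}=\exp(-\Theta(\ell^{2/3}))$.
\item[(c)] We have $\limsup_\ell\mu_\ell^{1/\ell}=\exp(-\arccosh\rho_*)$. The cases $\rho_*=1$, $1<\rho_*<\infty$ and $\rho_*=\infty$ occur when $\limsup_n|\hat\sigma_n|^{1/n}$ is $1$, is in $(0,1)$, and is $0$, respectively. GELU and erf are in the second case, and $\sin(w_0u)$ with $w_0\ne0$ is in the third.
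\end{enumerate}
\end{theorem}

Substituting these estimates in~\eqref{eq:gain} gives the third column of Table~\ref{tab}. For every activation, part (a) gives $\Gamma_k(T)\le T^{(d-1)/(d-1+2\alpha)+o(1)}$. Thus $\alpha$ plays the role of the Mat\'ern smoothness parameter, and it equals $s-\frac12$ for $\sigma_s$. We control the effect of depth through the following version, for the NT kernel, of the branching representation of \citet{liang}.

\begin{lemma}\label{lem:branch}
Let $Z_0=1,Z_1,Z_2,\dots$ be a Galton--Watson process with offspring law $\Pr(Z_1=n)=c_\sigma\hat\sigma_n^2$. Then $\Theta^{(L)}(\rho)=\E[(Z_0+\dots+Z_L)\rho^{Z_L}]$.
\end{lemma}

Both results are proved in Appendix~\ref{app:spectrum}.

\paragraph{Unique continuation:} A greedy agent may collect all of its data in a small part of the sphere. The next theorem says when such data determine the reward everywhere.

\begin{theorem}\label{thm:uc}
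If $\cI(k)=\infty$, then no nonzero $f\in\cH$ vanishes on a set of positive measure. If $\cI(k)<\infty$, then some nonzero $g\in\cH$ vanishes on a spherical cap. The first case holds whenever $\rho_*>1$. The second holds at every depth for $\sigma_s$, tanh, sigmoid, softplus and SiLU.
\end{theorem}

The following picture explains how an analytic activation can fall in the second case. A neuron $\tanh(w^\top x)$ has complex poles at distance about $1/\|w\|$ from the sphere. Gaussian weights are unbounded, so the neurons share no domain of analyticity. A GELU neuron has no poles, and near the sphere its growth is offset by the Gaussian tail of $w$. The proof is in Appendix~\ref{app:uc}.

\section{Algorithm}

Algorithm~\ref{alg} fits the NT kernel ridge regressor, which is the infinite width predictor used in the analysis of neural bandits, and plays its maximizer. It uses a single model and has no confidence bonus or forced sampling. It does not need to know $T$, $S$, $\nu$ or $M$.

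\begin{algorithm}[h]
\caption{Greedy}
\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Initialize}: $\hat h_0\gets0$
\FOR{$t=1,2,\dots$}
\STATE Play $a_t\in\argmax_a\hat h_{t-1}(x_{t,a})$, with any tie-breaking rule, and observe $y_t$
\STATE $\lambda_t\gets\Gamma_k(t)+4\log(t+2)$
\STATE $\hat h_t\gets\argmin_{f\in\cH}\sum_{i\le t}(f(x_i)-y_i)^2+\lambda_t\|f\|_\cH^2$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Let $G_T(M)$ be the supremum of $\E R(T)$ for Greedy over all $M$-smoothed instances.

\begin{theorem}\label{thm:main}
For every activation and depth, the following dichotomy holds.
\begin{enumerate}
\item[(a)] If $\cI(k)=\infty$, then $G_T(M)=o(T)$ for every $M$. On every smoothed instance with a gap, Greedy satisfies $\sup_T\E R(T)<\infty$.
\item[(b)] If $\cI(k)<\infty$, there is a fixed instance, with i.i.d.\ smoothed contexts and $\cN(0,\nu^2)$ noise, on which Greedy has $\E R(T)=\Omega(T)$. There are also two instances with such contexts and noise, both with a gap, and constants $c,C>0$, such that the expected regrets of \emph{every} algorithm on the two instances satisfy
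\begin{equation}\label{eq:any}
R_-(T)+R_+(T)\ge cT\exp(-CR_-(T)).
\end{equation}
\end{enumerate}
\end{theorem}

Inequality~\eqref{eq:any} shows that the failure is not caused by our choice of estimator. On the first of the two instances, one action is worse than the others at every step by a fixed margin. An algorithm with $R_+(T)=o(T)$ must nevertheless play that action an unbounded expected number of times.

The next theorem describes the exponent $\beta(M)=\limsup_{T}\log G_T(M)/\log T$.

\begin{theorem}\label{thm:rates}
There are constants $c,C,M_0>0$, depending only on $k$ and $d$, such that the following hold.
\begin{enumerate}
\item[(a)] If $\rho_*=\infty$, then $G_T(M)=T^{1/2+o(1)}$ for every $M\ge1$. Every algorithm has worst-case regret $\Omega(\sqrt T)$.
\item[(b)] If $1<\rho_*<\infty$, then $\beta(M)\le1-c/\log(2KM)$ for every $M\ge1$, and $\beta(M)\ge1-C/\log M$ for $M\ge M_0$.
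\item[(c)] If $\rho_*=1$, then $\beta(M)=1$ for $M\ge M_0$.
\end{enumerate}
\end{theorem}

By Theorem~\ref{thm:spectrum}(c), this classification does not depend on depth. Greedy saves a power of $T$ for all $M$ exactly when the Hermite coefficients of $\sigma$ decay at least exponentially. It is nearly optimal for all $M$ exactly when they decay superexponentially.

The bounds at horizon $T$ tolerate an error of $1/T$ in each prediction. Such an error adds at most $2$ to the upper bounds, and for large $T$ and $M_0$ it is smaller than the margin in the lower bounds. The bounds therefore also apply to any finite neural net that tracks $\hat h_t$ to this accuracy. Theorems~\ref{thm:main} and~\ref{thm:rates} are proved in Appendices~\ref{app:main} and~\ref{app:rates}.

\section{Conclusion}

With smoothed contexts, a neural bandit in the NT regime can do without exploration exactly when the series~\eqref{eq:criterion} diverges. The boundary passes between SiLU and GELU, although both are analytic and both have polylogarithmic information gain.

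Our results hold for fixed dimension and depth, and we do not bound the width needed to reach the NT regime. The lower bounds in Theorem~\ref{thm:rates}(b,c) use noiseless rewards and a subsequence of horizons. The exact value of $\beta(M)$ for GELU remains open.

\newpage
\section*{Appendix}
\appendix

Appendices~\ref{app:spectrum} and~\ref{app:uc} prove the two theorems about the kernel. Appendix~\ref{app:helper} contains four helper lemmas, from which Appendices~\ref{app:main} and~\ref{app:rates} deduce the regret bounds. The constants $c,C>0$ may change from line to line. In Appendices~\ref{app:spectrum}--\ref{app:helper} they depend only on $d$, $\sigma$ and $L$.

\section{Proof of Theorem~\ref{thm:spectrum}}\label{app:spectrum}

\subsection{Proof Preliminaries}

Let $W_n$ be a simple random walk on $\Z$ started at $0$. Define
\[
\gamma_j=\sum_nb_n\Pr(W_n=j),
\qquad
\Psi(x)=\sup_{n\ge1}\min\{\phi(n),x^2/n\}.
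\]
Then $\kappa(\cos\theta)=\sum_{j\in\Z}\gamma_je^{ij\theta}$. The functions $\phi$ and $\Psi$ are nondecreasing, $\phi(n)\ge\log(n+1)$, and $\Psi(x)\le x^2$.

\begin{lemma}\label{lem:eig}
The following hold.
\begin{enumerate}
\item[(a)] $\mu_{\ell+2}\le\mu_\ell\le\gamma_\ell$, and $\mu_\ell\asymp\sum_nb_n(n+1)^{1-d/2}\Pr(W_n=\ell)$.
\item[(b)] $\gamma_\ell\le2e^{-\Psi(\ell)/2}$ for $\ell\ge1$.
\item[(c)] $\cI(k)<\infty$ if and only if $\int_1^\infty\Psi(x)x^{-2}\,dx<\infty$.
\item[(d)] If $\cI(k)<\infty$, then $\mu_\ell+\mu_{\ell+1}\ge ce^{-(d+8)\Psi(\ell)}$ for $\ell\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By the Funk--Hecke and Rodrigues formulas~\citep[see][]{azevedo}, the kernel $(x^\top x')^n$ has eigenvalue zero in degree $\ell$ unless $n-\ell$ is even and nonnegative. In that case the eigenvalue is
\[
\Pr(W_n=\ell)\prod_{i=1}^{(n+\ell)/2}\frac{i}{i-1+d/2}.
\]
The product is at most $1$ and is of order $(n+1)^{1-d/2}$. Neither the probability nor the product increases when $\ell$ is replaced by $\ell+2$. Summing over $n$ with weights $b_n$ proves the claim.

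(b) We have $\Pr(W_m=\ell)\le\min\{e^{-\ell^2/2m},(m+1)^{-1/2}\}$. Use the first bound for $m<n$. For $m\ge n$, use the second bound and the Cauchy--Schwarz inequality. This gives $\gamma_\ell\le e^{-\ell^2/2n}+e^{-\phi(n)/2}$ for every $n\ge1$.

(c) For $u\ge1$, let $n(u)=\min\{n\ge1:\phi(n)>u\}$. Then $\Psi(x)>u$ exactly when $x>\sqrt{un(u)}$. Also, $n(u)^{-1/2}\asymp\sum_{n\ge1}n^{-3/2}\mathbf 1\{\phi(n)>u\}$. By Tonelli's theorem,
\[
\int_1^\infty\frac{(\Psi(x)-1)_+}{x^2}\,dx=\int_1^\infty\frac{du}{\sqrt{un(u)}}\asymp\sum_{n\ge1}n^{-3/2}\big(\sqrt{\phi(n)}-1\big)_+ .
\]

(d) If $m\ge j\ge1$ have the same parity, the entropy bound for binomial coefficients gives $\Pr(W_m=j)\ge(m+1)^{-1}e^{-j^2/m}$. For $n\ge\ell$, part (a) and Jensen's inequality then give
\[
\mu_\ell+\mu_{\ell+1}\ge ce^{-(\ell+1)^2/n}\sum_{m\ge n}\frac{b_m}{(m+1)^{d/2}}\ge c\exp\Big(-\frac{4\ell^2}n-\frac d2\phi(n)\Big).
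\]
Since $\phi$ is monotone, $\cI(k)<\infty$ implies $\phi(n)=o(n)$. So for large $\ell$, the largest $n$ with $n\phi(n)\le\ell^2$ is at least $\ell$. For this $n$ we have $\phi(n)\le\ell^2/n$ and $\Psi(\ell)\ge\ell^2/(n+1)\ge\ell^2/2n$, which proves the claim for large $\ell$. The sequence $\mu_\ell+\mu_{\ell+1}$ is nonincreasing and hence positive, so decreasing $c$ covers the remaining $\ell$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:branch}}

The generating function of $Z_l$ is $\Sigma^{(l)}$, and $\E Z_1<\infty$ by Assumption~\ref{ass:act}. By the chain rule, the product in~\eqref{eq:ntk} is the derivative of $\Sigma^{(L-l)}$ at the point $\Sigma^{(l)}(\rho)$. The $l$th term of~\eqref{eq:ntk} is therefore
\[
\E\big[Z_{L-l}\,\Sigma^{(l)}(\rho)^{Z_{L-l}}\big]=\E\big[Z_{L-l}\,\rho^{Z_L}\big].
\]
Summing over $l$ proves the lemma. \qed

Put $Z=Z_0+\dots+Z_L$, so that $b_n=\E[Z\mathbf 1\{Z_L=n\}]/\E Z$. Since $Z\ge Z_L+1$ and $\Pr(Z_{L-1}\ge1)>0$, we have
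\begin{equation}\label{eq:depth}
e^{-\phi(n)}\ge c\Pr(Z_L\ge n),\qquad\Pr(Z_L\ge n)\ge c\Pr(Z_1\ge n).
\end{equation}

\subsection{The Activation Functions}\label{app:act}

The $n$th Hermite coefficient of the derivative $\sigma^{(q)}$ is $\sqrt{(n+q)!/n!}\,\hat\sigma_{n+q}$.

For $\sigma_s$, the $s$th derivative is a step function. Its $n$th coefficient, for $n\ge1$, is proportional to $\mathrm{He}_{n-1}(0)/\sqrt{n!}$. Hence $\hat\sigma_{n+s}^2\asymp n^{-s-3/2}$ for odd $n$, and $\hat\sigma_{n+s}=0$ for even $n\ge2$.

Each of the next six activations satisfies $\sigma^{(q)}(u)=\int_0^\infty\cos(wu)v(w)\,dw$ for a positive density $v$. Up to a constant factor, $v$ is as follows.
\begin{center}
\begin{tabular}{lcl@{\qquad}lcl}
\toprule
$\sigma$ & $q$ & $v(w)$ & $\sigma$ & $q$ & $v(w)$\\
\midrule
tanh & 1 & $w/\sinh(\pi w/2)$ & SiLU & 2 & $w^2\cosh(\pi w)/\sinh^2(\pi w)$\\
sigmoid & 1 & $w/\sinh(\pi w)$ & erf & 1 & $e^{-w^2/4}$\\
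softplus & 2 & $w/\sinh(\pi w)$ & GELU & 2 & $(1+w^2)e^{-w^2/2}$\\
\bottomrule
\end{tabular}
\end{center}
Four of these are the standard Fourier transforms of $\operatorname{sech}^2$ and of the Gaussian. SiLU and GELU have the form $uF(u)$, where $F$ is the logistic or Gaussian distribution function. If $F'$ has density $v$, integration by parts shows that $(uF)''$ has density $v-wv'$, which gives the other two entries.

We have $\E[e^{iwX}\mathrm{He}_n(X)]=(iw)^ne^{-w^2/2}$. So the $n$th coefficient of $\sigma^{(q)}$ vanishes for odd $n$, and for even $n$ it has modulus
\[
\int_0^\infty\sqrt{p_n(w)}\,v(w)\,dw,\qquad p_n(w)=e^{-w^2}w^{2n}/n!\le1.
\]
On $[\sqrt n,\sqrt n+1]$ we have $p_n\ge cn^{-1/2}$, and on $[0,\sqrt n/2]$ we have $p_n\le(e/4)^n$. The integral thus lies between $cn^{-1/4}\int_{\sqrt n}^{\sqrt n+1}v$ and $C(e/4)^{n/2}+\int_{\sqrt n/2}^\infty v$. For even $n$, it follows that $\hat\sigma_{n+q}^2=e^{-\Theta(\sqrt n)}$ for tanh, sigmoid, softplus and SiLU, and that $\hat\sigma_{n+q}^2=e^{-\Theta(n)}$ for erf and GELU. For $\sin(w_0u)$, the same identity gives $\hat\sigma_n^2\le w_0^{2n}/n!$.

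\subsection{Completing the Proof}

\paragraph{Part (a).} Fix $r\ge0$. Lemma~\ref{lem:eig}(a) and the moment estimate $\E(1+|W_n|)^p\asymp(n+1)^{p/2}$ give, with constants that also depend on $r$,
\begin{equation}\label{eq:moment}
\sum_\ell(\ell+1)^{d-2+2r}\mu_\ell\asymp\sum_nb_n(n+1)^r\asymp\E[Z(Z_L+1)^r].
\end{equation}
The last expectation lies between $\E Z_L^{1+r}$ and $\E Z^{1+r}$. Minkowski's inequality gives $\E Z_{l+1}^{1+r}\le\E Z_l^{1+r}\,\E Z_1^{1+r}$. With~\eqref{eq:depth}, this shows that~\eqref{eq:moment} is finite exactly when $\E Z_1^{1+r}<\infty$.

If~\eqref{eq:moment} is finite, monotonicity along each parity gives $\mu_\ell=O(\ell^{-(d-1+2r)})$. Conversely, if $\mu_\ell=O(\ell^{-(d-1+2r')})$ for some $r'>r$, then~\eqref{eq:moment} is finite. This proves (a).

\paragraph{Part (b).} Appendix~\ref{app:act} and~\eqref{eq:depth} give $\phi(n)=O(\sqrt n)$. For the reverse bound, choose $c_0>0$ with $A=\E[Z_1e^{c_0\sqrt{Z_1}}]<\infty$, and put $u=c_0/\sqrt n$. Since $u\min(Z_1,n)\le c_0\sqrt{Z_1}$ and $e^x\le1+xe^x$, we have $\E e^{u\min(Z_1,n)}\le1+uA$. Truncating each offspring number at $n$ does not affect whether their sum reaches $n$. Chernoff's bound therefore gives
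\[
\Pr(Z_{l+1}\ge n)\le\Pr\big(Z_l>n/(2A)\big)+e^{-c_0\sqrt n/2}.
\]
By induction, $\Pr(Z_L\ge n)\le Ce^{-c\sqrt n}$. Since $e^{-\phi(n)}\le(\E Z^2\cdot\Pr(Z_L\ge n))^{1/2}$, we conclude that $\phi(n)=\Theta(\sqrt n)$. Hence $\cI(k)<\infty$ and $\Psi(\ell)=\Theta(\ell^{2/3})$. Lemma~\ref{lem:eig}(a,b,d) now gives the eigenvalue estimate.

\paragraph{Part (c).} For $u\ge0$, Lemma~\ref{lem:eig}(a) gives
\[
\sum_{j\in\Z}\mu_{|j|}e^{uj}\asymp\sum_nb_n(n+1)^{1-d/2}\cosh^nu.
\]
The right side converges if $u=0$ or $\cosh u<\rho_*$, and diverges if $\cosh u>\rho_*$. This proves the formula for $\limsup\mu_\ell^{1/\ell}$.

Let $\rho_1=1/\limsup|\hat\sigma_n|^{2/n}$ be the radius of convergence of $\bar\sigma$. By~\eqref{eq:depth}, $\rho_*\le\rho_1$. Suppose that $\rho_1>1$. Since $\bar\sigma(1)=1$, every $\Sigma^{(l)}(\rho)$ with $l\le L$ is less than $\rho_1$ when $\rho$ is slightly above $1$. All coefficients are nonnegative, so~\eqref{eq:ntk} gives $\rho_*>1$. If $\rho_1=\infty$, then~\eqref{eq:ntk} is entire. The examples follow from Appendix~\ref{app:act}. \qed

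\section{Proof of Theorem~\ref{thm:uc}}\label{app:uc}

If $\rho_*>1$, then $\phi(n)\ge cn$ for large $n$, so $\cI(k)=\infty$. For the five listed families, Appendix~\ref{app:act} and~\eqref{eq:depth} give $\phi(n)=O(\sqrt n)$, so $\cI(k)<\infty$. It remains to prove the two general statements.

\subsection{The Divergent Case}

\begin{fact}[Beurling; see {\citealp[Chapter~VII.B]{koosis}}]\label{fact:beurling}
Let $F$ be square integrable on the circle, and put $r_\ell=\sum_{|j|\ge\ell}|\hat F(j)|^2$. If $\sum_{\ell\ge1}\ell^{-2}\log(1/r_\ell)=+\infty$ and $F$ vanishes on a set of positive length, then $F=0$ almost everywhere.
\end{fact}

We pass from the sphere to its great circles. On a great circle the kernel is $\sum_j\gamma_je^{ij(\theta-\theta')}$. Restriction does not increase RKHS norms, so the restriction $F$ of any $f\in\cH$ satisfies
\begin{equation}\label{eq:circle}
\sum_{j\in\Z}|\hat F(j)|^2/\gamma_j\le\|f\|_\cH^2,
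\end{equation}
where $0/0=0$. For any point $x_0$ and any Borel set $A$, polar coordinates around $x_0$ give
\begin{equation}\label{eq:polar}
\omega(A)\le C\sup\{\operatorname{length}(A\cap\mathcal C):\mathcal C\text{ is a great circle through }x_0\}.
\end{equation}

Suppose that $\cI(k)=\infty$ and that $f\in\cH$ vanishes on a set $A$ with $\omega(A)>0$. Fix $x_0$. By~\eqref{eq:polar}, some great circle through $x_0$ meets $A$ in a set of positive length. On this circle, \eqref{eq:circle} and Lemma~\ref{lem:eig}(b) give $r_\ell\le2\|f\|_\cH^2e^{-\Psi(\ell)/2}$. By Lemma~\ref{lem:eig}(c), Fact~\ref{fact:beurling} applies. Since $f$ is continuous, $f(x_0)=0$. The point $x_0$ was arbitrary, so $f=0$.

\subsection{The Convergent Case}

A polynomial $Q$ of degree at most $\ell$ and parity $(-1)^\ell$ contains only harmonics of degrees $\ell,\ell-2,\dots$. If $\mu_\ell>0$, Lemma~\ref{lem:eig}(a) therefore gives
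\begin{equation}\label{eq:poly}
\|Q\|_\cH\le\|Q\|_\infty/\sqrt{\mu_\ell}.
\end{equation}
Suppose that $\cI(k)<\infty$. By Lemma~\ref{lem:eig}(d), for each $j\ge1$ we can choose $\ell_j\in\{8j,8j+1\}$ with $\mu_{\ell_j}\ge ce^{-(d+8)\Psi(8j)}$. We construct a nonzero cosine series with frequencies $\ell_j$ that vanishes near zero. The method is that of \citet{ingham} and \citet{levinson}.

\paragraph{A product with prescribed zeros.} Put $\zeta_j=\ell_j/8$ and $D(w)=\prod_{j\ge1}(1-w^2/\zeta_j^2)$. We claim that for some $C_0>0$,
\begin{equation}\label{eq:D}
|D(w)|\ge c(1+|w|)^{-C_0}e^{\pi|\im w|}\qquad\text{if }\operatorname{dist}(w,\Z)\ge1/4.
\end{equation}
Compare $D$ with $\sin(\pi w)/(\pi w)=\prod_j(1-w^2/j^2)$. The ratio of the $j$th factors is
\[
\frac{\zeta_j-w}{j-w}\cdot\frac{\zeta_j+w}{j+w}\cdot\frac{j^2}{\zeta_j^2}.
\]
Since $|\zeta_j-j|\le1/8$, each of these fractions is within $1/2$ of $1$. The logarithm of the modulus of the ratio is thus $O(|j-w|^{-1}+|j+w|^{-1}+j^{-1})$. Over $j\le2|w|+2$ these terms sum to $O(\log(2+|w|))$. For larger $j$ the ratio is $1+O(|w|^2/j^3)$, and the logarithms sum to $O(1)$. Finally, $|\sin\pi w|\ge ce^{\pi|\im w|}$ on the set in question. This proves~\eqref{eq:D}.

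\paragraph{A rapidly decaying multiplier.} Let $\psi(x)=(d+8)\Psi(8x)+(C_0+3)\log(1+x)$ and $u_i=\inf\{x\ge1:\psi(x)\ge i\}$. By Lemma~\ref{lem:eig}(c),
\[
\sum_{i\ge1}\frac1{u_i}\le\int_1^\infty\frac{\psi(x)}{x^2}\,dx<\infty.
\]
Choose $i_0$ with $\sum_{i\ge i_0}e/u_i\le1$, and define
\[
U(w)=\prod_{i\ge i_0}\frac{\sin(ew/u_i)}{ew/u_i}.
\]
This function is entire, even and real on the real line, and $U(0)=1$. We have $|\sin z/z|\le e^{|\im z|}\min(1,1/|z|)$. If $|w|\ge1$, every index $i\le\psi(|w|)$ has $u_i\le|w|$. Hence
\begin{equation}\label{eq:U}
|U(w)|\le Ce^{|\im w|-\psi(|w|)}\qquad\text{for }|w|\ge1.
\end{equation}

\paragraph{The function $g$.} Put $q_j=\zeta_jU(\zeta_j)/D'(\zeta_j)$. Integrating $1/D$ over the circle $|w-j|=1/4$ and using~\eqref{eq:D} gives $1/|D'(\zeta_j)|\le Cj^{C_0}$. With~\eqref{eq:U}, this yields $|q_j|\le Cj^{-2}\mu_{\ell_j}$.

Let $|\theta|\le1/4$. Since $1+8|\theta|<\pi$, the odd function $wU(w)\cos(8w\theta)/D(w)$ is $O(|w|^{-2})$ on the circles $|w|=n+1/2$. Its residues therefore sum to zero, which means that
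\[
\sum_{j\ge1}q_j\cos(\ell_j\theta)=0\qquad\text{for }|\theta|\le1/4.
\]
Some $q_j$ is nonzero. Otherwise $U/D$ would be entire and would tend to zero on the same circles, contradicting $U(0)=1$.

Fix $z\in\Ss$ and set $g(x)=\sum_jq_j\cos(\ell_j\arccos z^\top x)$. The $j$th cosine is a Chebyshev polynomial in $z^\top x$. By~\eqref{eq:poly}, the series converges absolutely in $\cH$. The function $g$ is nonzero and vanishes on the cap of angular radius $1/4$ around $z$. \qed

\section{Helper Lemmas}\label{app:helper}

Let $\cB$ be the unit ball of $\cH$, and write $\|f\|_t^2=\frac1t\sum_{i\le t}f(x_i)^2$. Every $f\in\cB$ has $\|f\|_\infty\le1$. By the Cauchy--Schwarz inequality, $f$ is uniformly within $\tau_\ell=(\sum_{j>\ell}N_j\mu_j)^{1/2}$ of its projection on the harmonics of degree at most $\ell$. Since $\tau_\ell\to0$ and $\cB$ is weakly compact, $\cB$ is compact in the uniform norm.

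Let $\cP(\eta)<\infty$ be the largest size of a subset of $\cB$ whose pairwise uniform distances exceed $\eta/2$. If $\rho_*>1$, then $\tau_\ell$ decays exponentially by Theorem~\ref{thm:spectrum}(c). Truncation at degree $O(\log(1/\eta))$ and a volume bound then give $\log\cP(\eta)=O(\log^d(1/\eta))$ as $\eta\to0$.

\subsection{The Error on the Played Points}

\begin{fact}[{\citealp[Chapter~3]{abbasi}}]\label{fact:sn}
Fix $t$, $\lambda>0$ and $\delta\in(0,1)$. Let $V$ be the operator on $\cH$ with $\|f\|_V^2=\lambda\|f\|_\cH^2+t\|f\|_t^2$. Under Assumption~\ref{ass:model}(iii), with probability at least $1-\delta$,
\[
\Big\|\sum_{i\le t}\xi_ik(\cdot,x_i)\Big\|_{V^{-1}}^2\le\nu^2\Big(\log\det\big(I+\lambda^{-1}[k(x_i,x_j)]_{i,j\le t}\big)+2\log(1/\delta)\Big).
\]
\end{fact}

\begin{lemma}\label{lem:fit}
For any rule of choosing actions and any $t\ge1$, with probability at least $1-(t+2)^{-2}$, the function $e_t=(\hat h_t-h)/(S+\nu)$ satisfies $e_t\in\cB$ and $\|e_t\|_t^2\le\lambda_t/t$.
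\end{lemma}

\begin{proof}
Apply Fact~\ref{fact:sn} with $\lambda=\lambda_t\ge1$ and $\delta=(t+2)^{-2}$. Its right side is at most $\nu^2\lambda_t$. Since $\hat h_t-h=V^{-1}(\sum_i\xi_ik(\cdot,x_i)-\lambda_th)$, we get $\|e_t\|_V^2\le\lambda_t$, which implies both claims.
\end{proof}

The next lemma is a small-ball argument in the style of \citet{mendelson}.

\begin{lemma}\label{lem:cover}
Let $\cG\subseteq\cB$. Suppose that $\Pr(|f(x_i)|>\eta\mid\cF_{i-1})\ge p$ for all $f\in\cG$ and all $i$. Then, with probability at least $1-\cP(\eta)e^{-p^2t/2}$, every $f\in\cG$ has $\|f\|_t^2\ge p\eta^2/8$.
\end{lemma}

\begin{proof}
Take an $\eta/2$-net inside $\cG$ of size at most $\cP(\eta)$. By the Azuma--Hoeffding inequality and a union bound, with the stated probability every member of the net exceeds $\eta$ in modulus at no fewer than $pt/2$ steps. Every $f\in\cG$ then exceeds $\eta/2$ in modulus at that many steps.
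\end{proof}

\subsection{Sublevel Sets}

Write $\cG_\eps=\{f\in\cB:\|f\|_\infty\ge\eps\}$.

\begin{lemma}\label{lem:small}
Let $\eps,u\in(0,1/2]$. The bound $\omega\{|f|\le\eta\}\le u$ holds for all $f\in\cG_\eps$ in each of the following cases.
\begin{enumerate}
\item[(a)] $\cI(k)=\infty$, and $\eta>0$ is small enough in terms of $\eps$ and $u$.
\item[(b)] $\rho_*>1$ and $\eta=\eps^\chi$, where $\chi=C\log(1/u)$ for a large enough $C$.
\item[(c)] $\rho_*=\infty$ and $\eta=\eps^\chi$, where $\chi>1$ is arbitrary and $\eps$ is small enough in terms of $\chi$ and $u$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Otherwise there are $f_j\in\cG_\eps$ with $\omega\{|f_j|\le1/j\}>u$. A subsequence converges uniformly to some $f\in\cG_\eps$. Then $\omega\{|f|\le\eta\}\ge u$ for every $\eta>0$, so $\omega\{f=0\}\ge u$. This contradicts Theorem~\ref{thm:uc}.

(b) We use a standard factorization argument~\citep[cf.][]{nsv}. Choose $y>0$ with $\cosh2y<\rho_*$, and put $B=\kappa(\cosh2y)^{1/2}\ge1$. Let $F$ be the restriction of $f$ to a great circle through a maximizer of $|f|$, with the maximizer at angle $0$. By~\eqref{eq:circle} and the Cauchy--Schwarz inequality, $F$ extends analytically to the strip $|\im\theta|<y$, where $|F|\le B$.

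The map $w=\tanh(\pi\theta/4y)$ sends this strip onto the unit disc. It sends $[-\pi,\pi]$ diffeomorphically onto an interval $[-a,a]$ with $a<1$. In the variable $w$, the function $\tilde F=F/B$ satisfies $|\tilde F|\le1$ and $|\tilde F(0)|\ge e^{-\Lambda}$, where $\Lambda=\log(B/\eps)\le C\log(1/\eps)$.

Factor $\tilde F$ into a Blaschke product with zeros $z_j$ and a zero-free function $F_0$ with $|F_0|\le1$. Evaluating at $0$ gives $\sum_j\log(1/|z_j|)\le\Lambda$ and $\log(1/|F_0(0)|)\le\Lambda$. By Harnack's inequality, $\log(1/|F_0|)\le C\Lambda$ on $[-a,a]$. For $w\in[-a,a]$ and $0<|z|<1$ we have
\[
\log\frac{|1-\bar zw|}{|w-z|}\le C\log\frac1{|z|}\,\log\frac4{|w-z|}.
\]
For $|z|\le(1+a)/2$ this is immediate. For larger $|z|$ it follows from the identity $|1-\bar zw|^2=|w-z|^2+(1-|z|^2)(1-w^2)$. Put $v_j=\Lambda^{-1}\log(1/|z_j|)$, so that $\sum_jv_j\le1$. We obtain
\[
\log\frac1{|\tilde F(w)|}\le C_1\Lambda\Big(1+\sum_jv_j\log\frac4{|w-z_j|}\Big).
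\]
By convexity of the exponential,
\[
\int_{-a}^a|\tilde F(w)|^{-1/(2C_1\Lambda)}\,dw\le\sqrt e\int_{-a}^a\Big(1+\sum_j\frac{2v_j}{\sqrt{|w-z_j|}}\Big)dw\le C.
\]
Markov's inequality and~\eqref{eq:polar} give $\omega\{|f|\le\eps^\chi\}\le C\eps^{\chi/(2C_1\Lambda)}\le Ce^{-c\chi}$. This is at most $u$ for the stated $\chi$.

(c) The Remez inequality~\citep[see][]{nazarov} says that a nonzero trigonometric polynomial $P$ of degree at most $\ell$, where $\ell\ge1$, satisfies
\[
\operatorname{length}\{|P|\le v\|P\|_\infty\}\le Cv^{1/(2\ell)}
\]
with an absolute constant $C$. Applying~\eqref{eq:polar} at a maximizer of $|P|$ gives the same bound for polynomials on the sphere, with $\omega$ in place of length.

Let $\ell\ge1$ be minimal with $\tau_\ell\le\eps^\chi$. Theorem~\ref{thm:spectrum}(c) gives $\tau_\ell^{1/\ell}\to0$, so $\ell=o(\log(1/\eps))$ as $\eps\to0$. For small $\eps$, the projection $P$ of $f$ on degrees at most $\ell$ has $\|P\|_\infty\ge\eps/2$. Hence, uniformly over $f\in\cG_\eps$,
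\[
\omega\{|f|\le\eps^\chi\}\le\omega\{|P|\le2\eps^\chi\}\le C(4\eps^{\chi-1})^{1/(2\ell)}\longrightarrow0.\qedhere
\]
\end{proof}

\subsection{A Decoy for Greedy}\label{app:decoy}

Let $z,z'\in\Ss$ with $z'\ne\pm z$, and put $h_0=k(\cdot,z)$. Let $A$ and $A'$ be the closed caps of angular radius $\delta$ around $z$ and $z'$. Since $\kappa(\rho)<1$ for $|\rho|<1$, for small $\delta$ we have
\[
\Delta:=\min_Ah_0-\max_{A'}h_0>0.
\]
Fix such a $\delta$, and consider the following i.i.d.\ contexts. The point $x_{t,1}$ is uniform on $A$. Independently, a fair coin selects $A$ or $A'$, and $x_{t,2}$ is uniform on the selected cap. Any further actions are copies of action~$1$. These contexts are $M$-smoothed with $M=1/\omega(A)$.

\begin{lemma}\label{lem:decoy}
For each $\nu_0\ge0$ there is an integer $t_0$, depending only on $k,A,A'$ and $\nu_0$, with the following property. Let $\eps>0$ and $h=\eps h_0+g$, where $g\in\cH$ and $\sqrt T\max_A|g|\le\eps\Delta/8$. Let the noise be i.i.d.\ $\cN(0,\nu_0^2\eps^2)$. Then Greedy satisfies
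\[
\E R(T)\ge2^{-t_0-2}(T-t_0)\,\E\big(h(x')-h(x)\big)_+,
\]
where $x$ and $x'$ are independent and uniform on $A$ and $A'$.
\end{lemma}

\begin{proof}
Let $\cH_A$ be the closed span of $\{k(\cdot,x):x\in A\}$. It contains $h_0$. Put
\[
\cG=\big\{f\in\cB\cap\cH_A:\|f\|_\infty\ge\Delta/(8+8\nu_0)\big\}.
\]
This set is compact in the uniform norm. None of its members vanishes identically on $A$, because such a function is orthogonal to $\cH_A$. So there is $p>0$ with $\E f(x)^2\ge2p$ for all $f\in\cG$, where $x$ is uniform on $A$. Since $|f|\le1$, this gives $\Pr(|f(x)|>\sqrt p)\ge p$.

Condition on all the coins. Consider an auxiliary agent that acts like Greedy, except that it plays action~$1$ whenever $x_{t,2}\in A'$. All of its points lie in $A$. By linearity, its estimate is $\hat h_t=\eps\hat u_t+\hat g_t$, where $\hat u_t$ is fitted to the values $h_0(x_i)+\xi_i/\eps$ and $\hat g_t$ is fitted to the values $g(x_i)$. Comparing the objective at $\hat g_t$ and at $0$ gives $\lambda_t\|\hat g_t\|_\cH^2\le\sum_{i\le t}g(x_i)^2$. Thus $\|\hat g_t\|_\infty\le\eps\Delta/8$ for $t\le T$.

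Put $e_t=(\hat u_t-h_0)/(1+\nu_0)$. By the representer theorem, $e_t\in\cH_A$. By Lemma~\ref{lem:fit}, we have $e_t\in\cB$ and $\|e_t\|_t^2\le\lambda_t/t$, except with probability $(t+2)^{-2}$. The played point is one of at most two independent uniform points of $A$. Hence $\Pr(|f(x_i)|>\sqrt p\mid\cF_{i-1})\ge p^2$ for $f\in\cG$. By Lemma~\ref{lem:cover}, every $f\in\cG$ has $\|f\|_t^2\ge p^3/8$, except with probability $\cP(\sqrt p)e^{-p^4t/2}$.

Choose $t_0$ so that $\lambda_t/t<p^3/8$ for $t\ge t_0$, and so that these failure probabilities sum to at most $1/2$ over $t\ge t_0$. This choice does not depend on the coins, $\eps$, $g$ or $T$. With probability at least $1/2$, we have $e_t\in(\cB\cap\cH_A)\setminus\cG$ for all $t\ge t_0$. In that case $\|\hat h_t-\eps h_0\|_\infty\le\eps\Delta/4$ for $t_0\le t\le T$, and so
\begin{equation}\label{eq:stuck}
\min_A\hat h_t-\max_{A'}\hat h_t\ge\eps\Delta/2.
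\end{equation}

With probability $2^{-t_0}$, the first $t_0$ coins all select $A$. When both events occur, induction on $t$ shows that Greedy, run with the same randomness, coincides with the auxiliary agent up to step $T$. So for each $t_0\le t<T$, the estimate of Greedy satisfies~\eqref{eq:stuck} with probability at least $2^{-t_0-1}$. The contexts of step $t+1$ are independent of this event. With probability $1/2$ they include a point of $A'$, which Greedy then rejects. Summing over $t$ proves the lemma.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\paragraph{Part (a).} Fix $\eps\in(0,1/2]$, and take $\eta$ from Lemma~\ref{lem:small} with $u=1/(2KM)$. Let $f\in\cG_\eps$. By Assumption~\ref{ass:model}(iv) and a union bound, with conditional probability at least $1/2$ all $K$ contexts of a step satisfy $|f|>\eta$. The played context then does so too, however it is chosen. Lemma~\ref{lem:cover} thus applies to $\cG_\eps$ with $p=1/2$. Together with Lemma~\ref{lem:fit}, it gives
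\begin{equation}\label{eq:uniform}
\Pr\big(\|\hat h_t-h\|_\infty\ge(S+\nu)\eps\big)\le(t+2)^{-2}+\cP(\eta)e^{-t/8}
\qquad\text{whenever }16\lambda_t<\eta^2t.
\end{equation}
Since $\lambda_t=o(t)$, the last condition holds for all large $t$.

The regret of Greedy at step $t+1$ is at most $\min\{2S,2\|\hat h_t-h\|_\infty\}$. The probabilities in~\eqref{eq:uniform} are summable, so $G_T(M)\le2(S+\nu)\eps T+O(1)$, with a constant that does not depend on $T$. As $\eps$ is arbitrary, $G_T(M)=o(T)$. If the instance has a gap larger than $2(S+\nu)\eps$, then for large $t$ regret is incurred only on the event in~\eqref{eq:uniform}. The expected regret is then bounded.

\paragraph{Part (b).} By Theorem~\ref{thm:uc}, there is $g\in\cH$ with $\|g\|_\cH=S/2$ that vanishes near some point $z$. After a change of sign if needed, $g(z')>0$ for some $z'\ne\pm z$. Put $\eps=g(z')/6$. Choose the caps of Appendix~\ref{app:decoy} so small that $\Delta>0$, that $g=0$ on $A$, and that $g\ge3\eps$ on $A'$. Define
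\[
h_-=\eps h_0,\qquad h_+=\eps h_0+g.
\]
Both functions have norm at most $S$. Moreover, $h_+\le\eps$ on $A$ and $h_+\ge2\eps$ on $A'$. Lemma~\ref{lem:decoy} applies to $h_+$ for every $T$, with $\nu_0=\nu/\eps$. It gives $\E R(T)\ge2^{-t_0-2}\eps(T-t_0)$.

To prove~\eqref{eq:any}, remove the coin, so that $x_{t,2}$ is always uniform on $A'$. Both $h_-$ and $h_+$ now give instances with a gap. Fix any algorithm, and let $N$ be its number of plays of action~$2$ up to step $T$. Then
\[
R_-(T)\ge\eps\Delta\,\E_-N,\qquad R_+(T)\ge\eps\,\E_+(T-N).
\]
The two reward functions agree on $A$. So the divergence between the two laws of the history satisfies $\mathrm{KL}(P_-\|P_+)\le S^2\E_-N/(8\nu^2)\le CR_-(T)$. The Bretagnolle--Huber inequality~\citep[Theorem~14.2]{lattimore} gives
\[
P_-(N\ge T/2)+P_+(N<T/2)\ge\tfrac12e^{-\mathrm{KL}(P_-\|P_+)}.
\]
These bounds imply~\eqref{eq:any}. \qed

\section{Proof of Theorem~\ref{thm:rates}}\label{app:rates}

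\paragraph{Upper bounds.} Let $\rho_*>1$. Theorem~\ref{thm:spectrum}(c) and~\eqref{eq:gain} give $\lambda_t=O(\log^dt)$. Take $\chi=C\log(2KM)$ as in Lemma~\ref{lem:small}(b). If $\rho_*=\infty$, take instead any $\chi>1$, as in Lemma~\ref{lem:small}(c). For large $t$, inequality~\eqref{eq:uniform} holds with
\[
\eta=\eta_t=5\sqrt{\lambda_t/t},\qquad\eps=\eta_t^{1/\chi}.
\]
Since $\log\cP(\eta_t)=O(\log^dt)$, its right side is still summable. Therefore
\[
G_T(M)\le O(1)+2(S+\nu)\sum_{t\le T}\eta_t^{1/\chi}\le T^{1-1/(2\chi)+o(1)}.
\]
This is the upper bound in (b). Letting $\chi\downarrow1$ gives the upper bound in (a).

\paragraph{The lower bound in (a).} Let $x_{t,1}$ and $x_{t,2}$ be independent and uniform on $\Ss$, and let any further actions copy action~$1$. Take $\cN(0,\nu^2)$ noise and $h=\pm\eps h_0$, where $h_0=k(\cdot,z)$ and $\eps=\min(S,\nu)/\sqrt T$. The divergence between the two laws of the history is at most $2$. When $h_0(x_{t,1})\ne h_0(x_{t,2})$, no action is optimal for both signs. Apply the Bretagnolle--Huber inequality at each step, conditionally on the current contexts. The two expected regrets then sum to at least
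\[
\tfrac12e^{-2}\eps T\,\E|h_0(x_{1,1})-h_0(x_{1,2})|.
\]
This is $\Omega(\sqrt T)$ because $h_0$ is not constant.

\paragraph{The lower bounds in (b) and (c).} Let $r=\arccosh\rho_*<\infty$. In Appendix~\ref{app:decoy}, take $z\perp z'$ and choose $\delta$ so that $\omega(A)=1/M$. For $M\ge M_0$ we have $\Delta>0$ and $\log(1/\delta)\ge c\log M$. By Theorem~\ref{thm:spectrum}(c), $\mu_\ell=e^{-(r+o(1))\ell}$ along an infinite sequence of degrees $\ell$. For large $\ell$ in this sequence, set
\[
\eps=\frac{S\sqrt{\mu_\ell}}9,\qquad
g(x)=8\eps(x^\top z')^\ell,\qquad
h=\eps h_0+g,\qquad
T=\Big\lfloor\Big(\frac\Delta{64}\Big)^2\delta^{-2\ell}\Big\rfloor.
\]
By~\eqref{eq:poly}, $\|h\|_\cH\le S$. On $A$ we have $|g|\le8\eps\delta^\ell$. So Lemma~\ref{lem:decoy} applies with $\nu_0=0$, and its $t_0$ does not depend on $\ell$.

On $A$ we also have $h\le2\eps$. On the cap of radius $\ell^{-1/2}$ around $z'$ we have $(x^\top z')^\ell\ge(1-\frac1{2\ell})^\ell\ge\frac12$, and hence $h\ge3\eps$. This cap lies in $A'$ and has measure at least $c\ell^{-(d-1)/2}$. Since $\log T\sim2\ell\log(1/\delta)$, Lemma~\ref{lem:decoy} gives
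\[
G_T(M)\ge c\,2^{-t_0}(T-t_0)\,\eps\,\ell^{-(d-1)/2}=T^{1-\frac{r}{4\log(1/\delta)}+o(1)}.
\]
Thus $\beta(M)\ge1-Cr/\log M$, which completes (b). If $\rho_*=1$, then $r=0$, and the trivial bound $G_T(M)\le2ST$ gives $\beta(M)=1$. This proves (c). \qed

\end{document}
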